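# A Short Proof of Polynomial Time Inferability for Unions of Two Tree Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arimura, Shinohara and Otsuki proved that, over an alphabet with at least three functors, unions of two tree pattern languages are polynomial time inferable from positive data. We give a short, self-contained proof. A minimal union containing the examples is obtained from a single minimization over the one-step refinements of their least generalization. One elementary lemma on refinements yields both the minimality of this union and the convergence of the inference machine.

## 1 Introduction

A machine that learns from positive examples is never told that its guess is too large. It is therefore natural for it to guess a minimal language containing the examples. The languages considered here are given by *tree patterns*, that is, first-order terms, each standing for the set of its ground instances. For the examples

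$$f(a,a),\quad f(b,b),\quad f(c,c),\quad f(a,b),\quad f(a,c),$$

the best single pattern is $f(x,y)$, their *least generalization* in the sense of Plotkin [7] and Reynolds [8]. With two patterns we can give the closer description

$$\{f(x,x),\ f(a,y)\}.$$

The difficulty is to find such a pair without trying exponentially many partitions of the examples.

Arimura, Shinohara and Otsuki [2] overcame this difficulty as follows. They classify the maximal patterns that separate one example from another, and use them to search for a *reduced* pair, one that covers the examples and needs both members to do so. If there is such a pair, they tighten it by a method of Wright [11]. If there is none, they return the least generalization. Minimality rests on a compactness theorem for unions, and convergence rests on Wright's theorem that unions preserve finite elasticity [10]. The same authors extended the result to any fixed number of patterns [3]. They also gave a general method [4] that uses a refinement operator to divide and tighten a description repeatedly.

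Our proof uses one extremal choice. Let $S$ be the set of examples, and write $[B]$ for the language of the least generalization of a set $B$. Let $E$ range over the empty set and the one-step refinements of $[S]$, and choose $E$ so that $P=[S-E]$ *contains as few examples as possible*. We show that

$$P\cup[S-P]$$

is always a minimal union. There is no need to decide whether a reduced pair exists, to classify separating patterns, or to iterate. Finite elasticity is not needed either, because the lemma that justifies the choice also supplies a finite set of examples that forces the correct guess.

The ingredients have earlier sources. One-step refinements go back to Reynolds [8], and refinement operators are applied to unions in [4]. Passing from $E$ to $[S-E]$ is the tightening operation of [2, 11]. The count in Section 3.1 is a rearrangement of the compactness proof in [2]. Proving convergence by a characteristic sample is an idea of Angluin [1], used for unions of string patterns by Sato, Mukouchi and Zheng [9] and for unions of tree patterns by Ng and Shinohara [6]. What we add is the rule for choosing $E$, its correctness proof (Lemma 4), and the derivation of the whole theorem from one lemma on refinements.

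## 2 Preliminaries

We use the setting of [2]. The number of elements of a set $S$ is written $\sharp S$.

### 2.1 Tree Pattern Languages

Fix a finite alphabet $\Sigma$ of *functors*, each with an arity, at least one of them of arity 0. A *tree pattern* is a term built from functors and variables. A *constant tree* is a tree pattern without variables. An *instance* of $p$ is a pattern $\theta(p)$, where $\theta$ is a substitution of patterns for variables. Note that $\theta(p)$ determines $\theta(x)$ for each variable $x$ of $p$.

The set $L(p)$ of constant instances of $p$ is a *tree pattern language*. If $q$ is an instance of $p$, then $L(q)\subseteq L(p)$. Membership in $L(p)$ is decided in polynomial time by matching. The class of all unions $L(p)\cup L(q)$ is denoted by $\mathcal{TPL}(\Sigma)^2$. A *sample* is a nonempty finite set $S$ of constant trees, and $\|S\|$ is its total size.

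**Proposition 1.** (Plotkin [7], Reynolds [8]) *For every sample $B$ there is a pattern $g$, its least generalization, such that $B\subseteq L(g)$ and $g$ is an instance of every $q$ with $B\subseteq L(q)$. It has at most $\|B\|$ nodes and is computable in time polynomial in $\|B\|$.*

The standard proof is recalled in Section 4. Put $[B]=L(g)$ and $[\emptyset]=\emptyset$. Call a set *basic* if it is a tree pattern language or is empty. For every finite $B$ and every basic $X$ we then have

$$B\subseteq X \iff [B]\subseteq X. \tag{1}$$

### 2.2 Inductive Inference from Positive Data

The model is identification in the limit [5]. A *positive presentation* of $L$ is a sequence $w_1,w_2,\ldots$ whose set of terms is $L$. At stage $i$ an inference machine has read $S_i=\{w_1,\ldots,w_i\}$ and outputs a *guess*. Here a guess is a pair of patterns, and we write $H_i$ for the union of their languages.

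The machine is *consistent* if always $S_i\subseteq H_i$. It is *conservative* if it repeats its previous guess whenever $S_i\subseteq H_{i-1}$.

**Definition 1.** A class is *polynomial time inferable from positive data* if there is a consistent and conservative machine with the following properties. On every positive presentation of every language $L$ in the class, stage $i$ takes time polynomial in $\|S_i\|$, and from some stage on the machine outputs one fixed guess, whose language is $L$.

## 3 Inference of Unions of Two Tree Pattern Languages

Throughout this section $\sharp\Sigma\ge 3$. Fix three constant trees $t_1,t_2,t_3$ with different root functors. They are obtained by taking three functors and filling all argument places with a functor of arity 0.

### 3.1 Refinements and Compactness

**Definition 2.** A *refinement* of a pattern $p$ is obtained by replacing all occurrences of one variable $x$ of $p$ by either

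1. another variable $y$ of $p$, or
2. $f(z_1,\ldots,z_r)$, where $f\in\Sigma$ has arity $r\ge0$ and $z_1,\ldots,z_r$ are distinct new variables.

Let $R(p)$ consist of $\emptyset$ and the languages of the refinements of $p$. Let $D(p)$ be the set of all trees obtained from $p$ by substituting one of $t_1,t_2,t_3$ for each variable.

If $p$ has $k$ distinct variables, then $\sharp R(p)\le 1+k^2+k\,\sharp\Sigma$, and $D(p)$ is a subset of $L(p)$ with exactly $3^k$ elements. The set $D(p)$ appears only in proofs and is never computed.

**Lemma 2.** *Let $p$ be a tree pattern.*

(a) *If $B\subseteq L(p)$ is finite and $X$ is a basic set with $L(p)\not\subseteq X$, then $B\cap X$ is contained in a member of $R(p)$.*

(b) *Each member of $R(p)$ contains at most one third of the elements of $D(p)$.*

**Proof.** (a) We may assume $B\cap X\neq\emptyset$. By Proposition 1, the least generalization of $B\cap X$ has the form $\theta(p)$. Its language lies in $X$ by (1), so it is not $L(p)$. Hence $\theta$ does not send the variables of $p$ to distinct variables. Either $\theta(x)=\theta(y)$ for two different variables $x,y$ of $p$, or some $\theta(x)$ has a functor $f$ at its root. Then $\theta(p)$ is an instance of the corresponding refinement, whose language therefore contains $B\cap X$.

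(b) If $\theta(p)\in D(p)$ lies in the language of a given refinement, then $\theta(x)=\theta(y)$ for a refinement of the first kind, and $\theta(x)$ has root $f$ for one of the second kind. Once the values of the variables other than $x$ are fixed, at most one of the three values of $\theta(x)$ meets this condition. □

**Lemma 3.** *Let $X,Y$ be basic sets. If $D(p)\subseteq X\cup Y$, and in particular if $L(p)\subseteq X\cup Y$, then $L(p)\subseteq X$ or $L(p)\subseteq Y$.*

**Proof.** Otherwise, by Lemma 2 with $B=D(p)$, each of $X$ and $Y$ contains at most one third of $D(p)$, so they do not cover it. □

### 3.2 Choosing a Minimal Union

A *minimal union* for a sample $S$ is a language that is minimal under inclusion among the members of $\mathcal{TPL}(\Sigma)^2$ containing $S$.

**Algorithm 1.** The input is a sample $S$.

1. Compute the least generalization $u$ of $S$.
2. Choose $E\in R(u)$ for which $\sharp(S\cap[S-E])$ is smallest.
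3. Output patterns for $P=[S-E]$ and $Q=[S-P]$. If $Q$ is empty, output the pattern for $P$ twice.

**Example 1.** For the five examples of the Introduction, $u=f(x,y)$. The choice $E=L(f(y,y))$ leaves $f(a,b)$ and $f(a,c)$. Thus $[S-E]=L(f(a,y))$, which contains three examples, and no choice gives fewer. The output is $P=L(f(a,y))$ and $Q=[\{f(b,b),f(c,c)\}]=L(f(x,x))$.

**Lemma 4.** *Algorithm 1 computes a minimal union for $S$ in time polynomial in $\|S\|$.*

**Proof.** The algorithm computes $O(\|S\|^2)$ refinements and least generalizations of subsets of $S$, and matches each against the examples. This takes polynomial time.

By Lemma 2(b), $E$ does not contain $L(u)=[S]$, so $S\not\subseteq E$ by (1). In particular $P\ne\emptyset$, so the output is well defined. Since $S-P\subseteq E$, we have $Q\subseteq E$. Thus

$$S\subseteq P\cup Q\subseteq L(u)\qquad\text{and}\qquad S\not\subseteq Q.$$

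Let $X,Y$ be tree pattern languages with $S\subseteq X\cup Y\subseteq P\cup Q$. We must show that $P\cup Q\subseteq X\cup Y$. By Lemma 3, each of $X,Y$ lies in $P$ or in $Q$. They cannot both lie in $Q$, so we may assume $X\subseteq P$.

If $L(u)\subseteq Y$, we are done. Otherwise Lemma 2(a) gives $F\in R(u)$ with $S\cap Y\subseteq F$. Then $S-F\subseteq X$, and by (1),

$$[S-F]\subseteq X\subseteq P.$$

By the choice of $E$, the first of these three sets contains at least as many examples as the last. Hence $S\cap X=S\cap P$. It follows that $S-E\subseteq X$ and $S-P=S-X\subseteq Y$. By (1), $P\subseteq X$ and $Q\subseteq Y$. □

We can now prove the main theorem of [2].

**Theorem 5.** *Let $\sharp\Sigma\ge3$. Then $\mathcal{TPL}(\Sigma)^2$ is polynomial time inferable from positive data.*

**Proof.** At stage $i$, the machine runs Algorithm 1 on $S_i$ if $i=1$ or $w_i\notin H_{i-1}$. Otherwise it repeats its previous guess. It is consistent and conservative. Every guess made up to stage $i$ was computed from a subset of $S_i$ and so has size polynomial in $\|S_i\|$. By Lemma 4, stage $i$ therefore takes polynomial time.

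Consider a positive presentation of $L=L(p)\cup L(q)$. At some stage $N$, the sample $S_N$ contains the finite set $D(p)\cup D(q)$. Since $S_N\subseteq H_N$, Lemma 3 gives $L\subseteq H_N$. Now $H_N$ was computed as a minimal union for some $S_j$ with $j\le N$, and $S_j\subseteq L$. Hence $H_N=L$. Every later example belongs to $H_N$, so the guess never changes again. □

## 4 Computing the Least Generalization

For completeness we recall the classical construction behind Proposition 1.

**Proof of Proposition 1.** For each tuple $\mathbf s=(s_1,\ldots,s_m)$ of constant trees, reserve a separate variable $x_{\mathbf s}$. If all the $s_i$ have the same root $f$, of arity $r$, put

$$G(\mathbf s)=f(G(\mathbf s^1),\ldots,G(\mathbf s^r)),$$

where $\mathbf s^j$ is the tuple of their $j$-th immediate subtrees. Otherwise put $G(\mathbf s)=x_{\mathbf s}$.

Let $B=\{w_1,\ldots,w_m\}$ and $g=G(w_1,\ldots,w_m)$. The substitution $x_{\mathbf s}\mapsto s_i$ sends $g$ to $w_i$, so $B\subseteq L(g)$. Suppose that $w_i=\theta_i(q)$ for every $i$. Induction on $q$ gives

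$$G(\theta_1(q),\ldots,\theta_m(q))=\theta(q),\qquad\text{where }\ \theta(x)=G(\theta_1(x),\ldots,\theta_m(x)).$$

So $g$ is an instance of $q$.

The recursion makes at most one call for each node of $w_1$, and each call inspects $m$ roots and creates one node of $g$. Whether two leaves carry the same variable is decided by comparing subtrees of the input. This gives the bounds on size and time. □

## 5 Discussions

Beyond the least generalization and matching, Lemma 2 is the only fact about trees that the proof uses. Applied to $D(p)$, it gives compactness and convergence. Applied to the sample, it shows that the polynomially many members of $R(u)$ can stand in for all tree pattern languages that miss an example. The assumption $\sharp\Sigma\ge3$ is needed only for part (b).

The proof also bounds the data needed for convergence. For each pair $E,F\in R(p)$, Lemma 2(b) lets us pick a tree of $D(p)$ outside $E\cup F$. No two members of $R(p)$ cover the trees picked, so by Lemma 2(a) these trees can replace $D(p)$ in Lemma 3. Thus, for fixed $\Sigma$ and target patterns with at most $n$ nodes, there are $O(n^4)$ examples, each of size $O(n)$, such that the guess is correct and final once they have all appeared.

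## References

[1] Angluin, D., Inference of Reversible Languages, *Journal of the ACM* **29**, 741–765, 1982.

[2] Arimura, H., Shinohara, T. and Otsuki, S., Polynomial Time Inference of Unions of Tree Pattern Languages, Technical Report RIFIS-TR-CS-43, Kyushu University, 1991. Journal version: Polynomial Time Inference of Unions of Two Tree Pattern Languages, *IEICE Transactions on Information and Systems* **E75-D**, 426–434, 1992.

[3] Arimura, H., Shinohara, T. and Otsuki, S., A Polynomial Time Algorithm for Finding Finite Unions of Tree Pattern Languages, In *Nonmonotonic and Inductive Logic*, pages 118–131. Springer, 1993.

[4] Arimura, H., Shinohara, T. and Otsuki, S., Finding Minimal Generalizations for Unions of Pattern Languages and Its Application to Inductive Inference from Positive Data, In *Proceedings of STACS 94*, LNCS 775, pages 649–660. Springer, 1994.

[5] Gold, E.M., Language Identification in the Limit, *Information and Control* **10**, 447–474, 1967.

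[6] Ng, Y.K. and Shinohara, T., Characteristic Sets for Inferring the Unions of the Tree Pattern Languages by the Most Fitting Hypotheses, In *Grammatical Inference: Algorithms and Applications (ICGI 2006)*. Springer, 2006.

[7] Plotkin, G., A Note on Inductive Generalization, In *Machine Intelligence*, volume 5, pages 153–163. Edinburgh University Press, 1970.

[8] Reynolds, J.C., Transformational Systems and the Algebraic Structure of Atomic Formulas, In *Machine Intelligence*, volume 5, pages 135–151. Edinburgh University Press, 1970.

[9] Sato, M., Mukouchi, Y. and Zheng, D., Characteristic Sets for Unions of Regular Pattern Languages and Compactness, In *Algorithmic Learning Theory (ALT 1998)*, LNAI 1501, pages 220–233. Springer, 1998.

[10] Wright, K., Identification of Unions of Languages Drawn from an Identifiable Class, In *Proceedings of the 2nd Annual Workshop on Computational Learning Theory*, pages 328–333, 1989.

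[11] Wright, K., *Inductive Inference of Pattern Languages*, PhD thesis, University of Pittsburgh, 1989.
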